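# Singular Control of Stochastic Recursive Systems with State- and Utility-Dependent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recursive control problem with a regular and a singular control. The directions $G(t,x)$ of the singular control depend on the state, and its prices $K(t,x,y)$ also depend on the recursive cost. The drift, diffusion, directions and terminal cost are bounded and Lipschitz in the state, the generator satisfies natural quadratic growth conditions, and $K$ is Lipschitz and uniformly positive. The diffusion may be controlled and degenerate, and no monotonicity, convexity or fuel bound is imposed. We prove the dynamic programming principle at stopping times. Before the terminal time, the value function is Lipschitz in the state and equals the unique bounded viscosity solution of the Hamilton–Jacobi–Bellman inequality with face-lifted terminal value. If the coefficients are $\frac12$-Hölder in time and the terminal cost satisfies the gradient constraint, bounding the rate of the singular control by $N$ costs $O(N^{-1/2})$. This order is optimal.

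## 1. Introduction

In a singular control problem, the controller displaces the state by a process of finite variation and pays in proportion to the displacement. Such problems go back to Bather and Chernoff [3]. Their Hamilton–Jacobi–Bellman (H-J-B) equation is an inequality with a gradient constraint [10, 11, 14]. Costs defined by a backward stochastic differential equation (BSDE) were brought into dynamic programming by Peng [17] and into singular control by Wang [19].

We consider the system

$$
\begin{cases}
dX_s=b(s,X_s,v_s)\,ds+\sigma(s,X_s,v_s)\,dW_s+G(s,X_s)\,d\xi_s,\\
dY_s=-f(s,X_s,Y_s,Z_s,v_s)\,ds+Z_s\cdot dW_s-K(s,X_s,Y_s)\,d\xi_s,
\end{cases}\tag{1.1}
$$

with $X_t=x$ and $Y_T=\Phi(X_T)$. The aim is to minimize $Y_t$ over the regular control $v$ and the nondecreasing control $\xi$.

Our starting point is the paper of Zhang [20], where $G$ and $K$ are constant, $K$ is positive and $f$ is Lipschitz. Its main result characterizes the value function, for bounded data, as the unique bounded continuous viscosity solution of the H-J-B inequality. Zhang suggests that the constancy of $G$ and $K$ can be dispensed with.

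The closest other results are the following.

- For additive costs, Atar, Budhiraja and Williams [1] characterize uniqueness for a constant matrix $G$ on bounded domains. De Angelis and Milazzo [8] prove a general dynamic programming principle (DPP).
- Elie, Moreau and Possamaï [9] prove Lipschitz regularity when the directions depend only on time.
- Motta and Sartori [15] treat nonlinear dynamics with a bound on the total fuel, and obtain continuity and uniqueness.
- Bouchard, Cheridito and Hu [4] allow state-dependent directions in the range of an uncontrolled volatility. They represent the value of an additive cost by a constrained BSDE.
- Dahl and Øksendal [7] introduce prices that depend on the recursive utility, and derive maximum principles.

We keep the boundedness of $b,\sigma,\Phi$ and the uniform positivity of $K$ from Zhang's uniqueness theorem. We allow $G$ to be bounded and Lipschitz in $x$, and $K$ to be Lipschitz in $(x,y)$ with no sign condition on $\partial_yK$. The precise assumptions are (A1)–(A3) below. Under them we prove three results.

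First, semicontinuous sub- and supersolutions satisfy a comparison principle, together with a Lipschitz estimate (Theorem 10). For degenerate diffusions and unlimited fuel, we know of no earlier estimate of this kind for a general $G(x)$, even when $f=0$ and $K=1$.

Second, for $t<T$ the value function is the unique bounded solution and satisfies the DPP at stopping times (Theorem 13). The control $\xi$ may jump and need not satisfy a moment condition. The terminal value is the face-lift of $\Phi$. This correction is already needed in [20], as Example 15 shows.

Third, if the data are $\frac12$-Hölder in time and $\Phi$ equals its face-lift, controls of rate at most $N$ achieve the value up to $O(N^{-1/2})$ (Theorem 14). Example 17 shows that this is sharp.

The difficulty is that two trajectories driven by the same $\xi$ may separate exponentially in $|\xi|$, while the cost grows only linearly in $|\xi|$. A Kružkov change of unknown makes the gradient constraint strongly monotone. However, it creates a quadratic gradient term with the wrong monotonicity, even when $f=0$. The comparison theorems of Kobylanski [12] and Papi [16] for such terms need additional structure and involve no constraint.

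We therefore make a second change of unknown, acting in a thin layer below a smooth function that nearly satisfies the constraint. This gives a Lipschitz estimate for a short time. A separate argument shows that the solutions cannot suddenly leave such a layer, so the estimate continues to all times. Combining a change of unknown with doubling of variables is Barles's weak Bernstein method [2]. Our verification argument is in the spirit of the stochastic target method of Soner and Touzi [18].

Section 2 formulates the problem, Section 3 contains the results and their proofs, and Section 4 gives examples. Two facts about (1.1) are proved in the Appendix.

## 2. Formulation of the Problem

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $(\mathscr F_s)$, and let $U\subset\mathbb R^k$ be compact. We write $G_i\in\mathbb R^n$ for the columns of $G$ and $K_i$ for the entries of $K$, $1\le i\le m$. Matrices carry the Frobenius norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$.

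Fix $L\ge1$, $k_0>0$ and a continuous nondecreasing function $\omega$ with $\omega(0)=0$. The following assumptions hold throughout.

**(A1)** $b,\sigma,\Phi$ are bounded, uniformly continuous and $L$-Lipschitz in $x$.

**(A2)** $f$ is continuous, $|f(t,x,0,0,v)|\le L$, and
$$
|f(t,x,y,z,v)-f(t,x',y',z',v)|\le L(1+|z|^2)(|x-x'|+|y-y'|)+L(1+|z|+|z'|)|z-z'|.
$$

**(A3)** $|G_i|\le L$, $\;k_0\le K_i(t,x,y)\le L(1+|y|)$, and
$$
|G_i(t,x)-G_i(t',x')|+|K_i(t,x,y)-K_i(t',x',y')|\le L(|x-x'|+|y-y'|)+\omega(|t-t'|).
$$

**Definition 1.** Let $\tau$ be a stopping time with values in $[t,T]$. An *admissible system* on $[t,\tau]$ from $x$ is a tuple $(v,\xi,X,Y,Z)$ with the following properties.

1. $v$ and $Z$ are progressively measurable, $v$ is $U$-valued, and $\int_t^\tau|Z_s|^2ds<\infty$ a.s.
2. $\xi,X,Y$ are adapted and left-continuous with right limits. The components of $\xi$ are nondecreasing, $\xi_t=0$, $X_t=x$, and $Y$ is bounded below by a constant.
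3. (1.1) holds on $[t,\tau]$, where each $d\xi$ term is the integral against the continuous part of $\xi$ plus the sum of the jumps. A jump $\Delta\xi_s=\xi_{s+}-\xi_s$, $s<\tau$, moves $(X_s,Y_s)$ by the time-one flow of
$$
\dot x=G(s,x)\Delta\xi_s,\qquad \dot y=-K(s,x,y)\Delta\xi_s.\tag{2.1}
$$

This is the usual Marcus convention for jumps [13]. A control has *rate at most $N$* if $d\xi_s=\alpha_s\,ds$ with $\sum_i\alpha^i_s\le N$. The value function is

$$
V(t,x)=\operatorname*{ess\,inf}\{Y_t:\ \text{admissible systems on }[t,T]\text{ from }x\text{ with }Y_T=\Phi(X_T)\}.\tag{2.2}
$$

**Remark 2.** The infimum runs over all solutions of the BSDE, so uniqueness for a given control is not needed. Suppose that $G,K$ are constant and $f$ is Lipschitz. Then (2.1) gives the ordinary jumps. Every control with $\mathbb E|\xi_T|^2<\infty$ generates an admissible system, since $Y$ is bounded below by BSDE comparison. Theorem 13 shows that bounded rates suffice in (2.2), so $V$ is then the value function of [20].

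Put
$$
H(t,x,y,p,S)=\min_{v\in U}\Big\{\tfrac12\operatorname{Tr}(\sigma\sigma^\top S)+b\cdot p+f(t,x,y,\sigma^\top p,v)\Big\},
$$
$$
\mathcal C_i(t,x,y,p)=p\cdot G_i(t,x)+K_i(t,x,y),\qquad \mathcal C=\min_i\mathcal C_i,
$$
and $\mathcal L^v\varphi=\frac12\operatorname{Tr}(\sigma\sigma^\top D^2\varphi)+b\cdot D\varphi$.

Call a bounded upper semicontinuous (usc) function $h$ on $\mathbb R^n$ *feasible at $t$* if $\mathcal C(t,x,h(x),D\varphi(x))\ge0$ whenever $\varphi$ is smooth and $h-\varphi$ has a local maximum at $x$. The *face-lift* $\hat\Phi$ is the supremum of all $h\le\Phi$ that are feasible at $T$. The H-J-B inequality is

$$
\min\{\partial_tu+H(t,x,u,Du,D^2u),\ \mathcal C(t,x,u,Du)\}=0,\qquad u(T,\cdot)=\hat\Phi.\tag{2.3}
$$

Extend the coefficients to $t<0$ by their values at $t=0$. For $T_0<T$, let $Q=(T_0,T]\times\mathbb R^n$.

**Definition 3.** Evaluate the minimum in (2.3) with the value of the function and the derivatives of a smooth test function $\varphi$.

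1. A bounded usc function $u_1$ on $Q$ is a *subsolution* if $u_1(T,\cdot)\le\Phi$ and the minimum is $\ge0$ at every local maximum of $u_1-\varphi$ with $t<T$.
2. A bounded lower semicontinuous (lsc) function $u_2$ is a *supersolution* if, at every local minimum $(t,x)$ of $u_2-\varphi$ relative to $Q$, either the minimum is $\le0$, or $t=T$ and $u_2(T,x)\ge\hat\Phi(x)$.
3. A *solution* is a continuous function that is both and equals $\hat\Phi$ at $T$.

Thus a solution is a bounded viscosity solution in the usual sense. We will use the Crandall–Ishii lemma in the following form.

**Lemma 4.** Let $w_1$ be usc, $w_2$ lsc and $\phi$ smooth. Suppose that $w_1(t,x)-w_2(t',x')-\phi$ has a local maximum at a point with $t,t'\in(T_0,T)$. Near the corresponding points of their graphs, suppose that in the viscosity sense

- $\partial_tw_1+H\ge0$, with a continuous generator $f^1$;
- $\min\{\partial_tw_2+H,\mathcal C\}\le0$, with continuous data $f^2,K^2$.

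Put $p=D_x\phi$ and $p'=-D_{x'}\phi$. Then one of the following holds.

(a) For some $i$, $\;p'\cdot G_i(t',x')+K^2_i(t',x',w_2)\le0$.

(b) For some $v\in U$,
$$
0\le\phi_t+\phi_{t'}+\tfrac12\operatorname{Tr}(\Sigma^\top D^2_{(x,x')}\phi\,\Sigma)+b\cdot p-b'\cdot p'+f^1(t,x,w_1,\sigma^\top p,v)-f^2(t',x',w_2,\sigma'^\top p',v).
$$
Here $b,\sigma$ are evaluated at $(t,x,v)$, $b',\sigma'$ at $(t',x',v)$, and $\Sigma=\binom{\sigma}{\sigma'}$.

The same holds, with $t'=t$ and $\phi_{t'}=0$, at a maximum of $w_1(t,x)-w_2(t,x')-\phi(t,x,x')$.

*Proof.* Apply [6, Theorem 3.2] in the variables $(t,x)$ and $(t',x')$. If (a) fails, subtract the two parabolic inequalities, using a $v$ that is optimal for $w_2$. Then let the error in the matrix inequality tend to zero and use the compactness of $U$. For the last statement, make the maximum strict, double the time variable with the penalty $(t-t')^2/\beta$, and let $\beta\to0$. $\square$

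## 3. Dynamic Programming Principle and H-J-B Inequality

### 3.1. Change of unknown and barriers

Let $\psi\in C_b^\infty(\mathbb R^n)$, and let $\Gamma$ be smooth with $\Gamma'=\Theta(\Gamma)>0$. Substitute $u=\psi+\Gamma(w)$ in (2.3) and divide by $\Theta$. This preserves $b,\sigma,G$ and replaces $f,K$ by

$$
\begin{aligned}
\tilde f(t,x,y,z,v)&=\frac{\mathcal L^v\psi+f(t,x,\psi+s,\sigma^\top D\psi+\Theta(s)z,v)}{\Theta(s)}+\frac12\Theta'(s)|z|^2,\\
\tilde K_i(t,x,y)&=\frac{\mathcal C_i(t,x,\psi+s,D\psi)}{\Theta(s)},\qquad\qquad s=\Gamma(y).
\end{aligned}\tag{3.1}
$$

First take $\psi=0$ and $w=-e^{-\lambda u}$, where $\lambda=(2L+2)/k_0$. Then
$$
\partial_y\tilde K_i=\partial_yK_i-\lambda K_i\le-(L+2).
$$
We use this on a compact interval containing the values of $\Phi$ and of the bounded functions under study. Outside the transformed interval, extend $\tilde f$ as a constant in $y$ and $\tilde K_i$ with slope $-(L+2)$.

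Dropping tildes, we obtain the *normal form*. For some $A\ge1$, the generator satisfies (A2) with $A$ in place of $L$, and

$$
\begin{gathered}
|f|\le A(1+|z|^2),\qquad K_i(t,x,y)-K_i(t,x,y')\le-(L+2)(y-y')\quad(y\ge y'),\\
|K_i(t,x,y)-K_i(t',x',y')|\le A\big(|x-x'|+|y-y'|+\omega(|t-t'|)\big).
\end{gathered}\tag{3.2}
$$

The transformation is bi-Lipschitz on the chosen interval and preserves feasibility. **Lemmas 5–9 are stated in normal form.** In them, $u_1$ is a subsolution and $u_2$ is a supersolution. We replace $u_1(T,x)$ by $\limsup_{t\uparrow T,\,x'\to x}u_1(t,x')$, which leaves $u_1$ a subsolution.

Write $h^\ell(x)=\sup_{x'}\{h(x')-\ell|x-x'|\}$, and let $h_r$ be the mollification of $h$ at scale $r$.

**Lemma 5.**

(i) If $h$ is feasible at $t$ and $\ell\ge A$, then $h^\ell$ is feasible at $t$.

(ii) If $h$ is $\ell$-Lipschitz and feasible at $t$, then $\mathcal C(s,x,h_r,Dh_r)\ge-C_\ell\,(r+\omega(|s-t|))$.

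(iii) $\hat\Phi$ is bounded, Lipschitz and feasible at $T$.

(iv) $u_1(t,\cdot)$ is feasible at $t$ for all $t\in(T_0,T]$. In particular, $u_1(T,\cdot)\le\hat\Phi$.

*Proof.* (i) Let $\varphi$ touch $h^\ell$ from above at $x$, with gradient $p$, so that $|p|\le\ell$. Let $x'$ attain the supremum defining $h^\ell(x)$. A translate of $\varphi$ touches $h$ from above at $x'$, so $\mathcal C(t,x',h(x'),p)\ge0$. Since $h(x')-h^\ell(x)=\ell|x-x'|$, (3.2) gives
$$
\mathcal C(t,x,h^\ell(x),p)\ge\big((L+2)\ell-L\ell-A\big)|x-x'|\ge0.
$$

(ii) We have $\mathcal C_i(t,x',h(x'),Dh(x'))\ge0$ for almost every $x'$. For $|x'-x|\le r$, replacing the first three arguments by $(s,x,h_r(x))$ costs at most the stated error. Now average over $x'$, using that $\mathcal C_i$ is affine in $p$.

(iii) The constant $\inf\Phi$ is feasible because $K$ is positive at that value. Maxima of feasible functions are feasible, so it suffices to consider $\inf\Phi\le h\le\Phi$. For $\ell\ge\max\{A,\operatorname{Lip}\Phi\}$ we have $h\le h^\ell\le\Phi$. Hence $\hat\Phi$ is a supremum of $\ell$-Lipschitz feasible functions. It is therefore $\ell$-Lipschitz, and it is feasible by [6, Lemma 4.2].

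(iv) Let $u_1(t,\cdot)-\varphi$ have a strict local maximum at $x$. If $t<T$, maximize $u_1(s,x')-\varphi(x')-(s-t)^2/\beta$ locally and let $\beta\to0$. If $t=T$, choose $(t_j,x_j)\to(T,x)$ with $t_j<T$ and $u_1(t_j,x_j)\to u_1(T,x)$, and maximize $u_1(t_j,\cdot)-\varphi$ locally. In both cases the maximum points and the values of $u_1$ converge, so the constraint passes to the limit. $\square$

Put $\varpi(\delta)=\sqrt\delta+\omega(\delta)$.

**Lemma 6.** Let $t_0\in(T_0,T]$, and let $h$ be bounded and $\ell$-Lipschitz. There is a constant $C$, depending only on $\ell$, $T-T_0$ and the data, such that for $T_0<t\le t_0$:

(i) if $u_1(t_0,\cdot)\le h$, then $u_1(t,\cdot)\le h+C\varpi(t_0-t)$;

(ii) if $h$ is feasible at $t_0$ and $u_2(t_0,\cdot)\ge h$, or if $t_0=T$ and $h=\hat\Phi$, then $u_2(t,\cdot)\ge h-C\varpi(t_0-t)$.

*Proof.* Fix $\delta\in(0,t_0-T_0]$, and put $r=\varpi(\delta)$ and $\psi_\pm=h_r\pm C_1r$ with $C_1\ge\ell$. There is $C_2>0$ such that $|H(t,x,y,Dh_r,D^2h_r)|\le C_2/r$. On $(t_0-\delta,t_0]\times\mathbb R^n$, let
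$$
\chi=2C_2(t_0-t)/r+\kappa\langle x\rangle+\kappa/(t-t_0+\delta).
$$
In case (i), a positive maximum of $u_1-\psi_+-\chi$ would occur at some $t<t_0$. For small $\kappa$, this contradicts $\partial_tu_1+H\ge0$.

In case (ii), use Lemma 5(ii) and (3.2) to choose $C_1$ so that $\mathcal C(t,x,y,Dh_r)\ge r$ for all $y\le\psi_-(x)$. At a negative minimum of $u_2-\psi_-+\chi$ we have $u_2<h$. So either $t<t_0$, or $t=T$ and the terminal alternative in Definition 3 fails. For small $\kappa$, both terms of (2.3) are positive for the test function $\psi_--\chi$, a contradiction.

Let $\kappa\to0$, use $\delta/r\le r$, and finally let $\delta\downarrow t_0-t$. $\square$

### 3.2. Comparison and Lipschitz estimate

We measure the failure of comparison near time $t$ by
$$
g_r(t)=\sup\{u_1(s,x)-u_2(s',x'):\ |s-t|,\ |s'-t|,\ |x-x'|\le r\},\qquad g(t)=\lim_{r\downarrow0}g_r(t).
$$
All times are understood to lie in $(T_0,T]$.

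**Lemma 7.** Given $t^*\in(T_0,T]$ and $r>0$, there are $\psi\in C_b^\infty(\mathbb R^n)$ and $\delta\in(0,r)$ such that

$$
u_1(t,x)\le\psi(x),\qquad \mathcal C(t,x,\psi,D\psi)\ge-1\qquad\text{if }|t-t^*|\le\delta,\tag{3.3}
$$

$$
\psi(x)-u_2(t',x')\le g_{2r}(t^*)+r\qquad\text{if }|t'-t^*|\le r,\ |x-x'|\le r.\tag{3.4}
$$

*Proof.* Choose $\ell\ge A$ with $\ell r>\operatorname{osc}u_1$, and put $h=\sup_{|s-t^*|\le\delta}u_1(s,\cdot)^\ell$. Only points within distance $r$ of $x$ contribute to $h(x)$.

Let $c=(\ell+A)\omega(\delta)$. By Lemma 5(i), (iv) and (3.2), each function $u_1(s,\cdot)^\ell-c$ is feasible at $t^*$. Hence so is $h-c$. The function $\psi=h_\delta+\ell\delta$ satisfies $h\le\psi\le h+2\ell\delta$. Lemma 5(ii) and (3.2) give
$$
\mathcal C(t,x,\psi,D\psi)\ge-C_\ell'(\delta+\omega(\delta))\qquad\text{for }|t-t^*|\le\delta.
$$
Now take $\delta$ small. $\square$

The next lemma propagates a Lipschitz estimate in a layer of fixed thickness
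$$
\eta=\frac1{64A}.
$$
It is essential that $\eta$ does not depend on the derivatives of $\psi$.

**Lemma 8.** Let $[t_1,t_2]\subset(T_0,T]$ and $\psi\in C_b^\infty(\mathbb R^n)$. Suppose that on $[t_1,t_2]\times\mathbb R^n$
$$
u_1\le\psi,\qquad u_2\ge\psi-\eta,\qquad\mathcal C(t,x,\psi,D\psi)\ge-1.
$$
If $u_1(t_2,x)-u_2(t_2,x')\le\ell_0|x-x'|$ for all $x,x'$, then the same estimate holds for all $t\in(t_1,t_2]$, with another constant independent of $t$.

*Proof.* **Step 1: the second change of unknown.** Choose a smooth $\Theta:\mathbb R\to[\frac12,1]$ with $\Theta(s)=1-8As^2$ on $[-\eta,0]$. On this interval,
$$
\Theta\ge\tfrac78,\qquad0\le\Theta'\le\tfrac14,\qquad\tfrac12\Theta\Theta''\le-7A.
$$
Let $\Gamma'=\Theta(\Gamma)$ and $\Gamma(0)=0$, and write $u_j=\psi+\Gamma(w_j)$. The new data are given by (3.1).

We estimate them for $s=\Gamma(y)\in[-\eta,0]$. Below, $C\ge1$ depends only on $\psi$ and the data. If $f,K$ are not $C^1$, the derivative bounds are bounds on difference quotients, obtained by mollifying in $(y,z)$.

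Since $s\le0$, we have $\mathcal C_i(t,x,\psi+s,D\psi)\ge-1$. As $0\le\Theta'/\Theta\le\frac13$,

$$
\partial_y\tilde K_i=\partial_yK_i-\frac{\Theta'}{\Theta}\,\mathcal C_i(t,x,\psi+s,D\psi)\le-(L+1).\tag{3.5}
$$

Next,
$$
\partial_y\tilde f=f_y+\Theta'f_z\cdot z-\frac{\Theta'}\Theta(\mathcal L^v\psi+f)+\frac12\Theta\Theta''|z|^2.
$$
Since $|\sigma^\top D\psi+\Theta z|\le|z|+C$, the first three terms are at most $2A|z|^2+C$, $A|z|^2+C$ and $A|z|^2+C$. Therefore

$$
\partial_y\tilde f\le C-2|z|^2.\tag{3.6}
$$

Moreover, $\tilde K_i$ is $C$-Lipschitz in $x$, and $\tilde f$ satisfies the Lipschitz bound of (A2) with constant $C$.

**Step 2: doubling.** Fix $\ell_1\ge2\max\{C,\ \ell_0+\|D\psi\|_\infty\}$, so that $w_1(t_2,x)-w_2(t_2,x')\le\ell_1|x-x'|$. Put $\varrho=(|x-x'|^2+\varepsilon^2)^{1/2}$. For $\mu>0$ to be chosen, let
$$
M=\sup_{t\in(t_1,t_2],\,x,\,x'}\Big\{e^{-\mu(t_2-t)}\big(w_1(t,x)-w_2(t,x')\big)-\ell_1\varrho-\kappa\langle x\rangle-\frac\kappa{t-t_1}\Big\}.
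$$
Suppose that $M>0$ for arbitrarily small $\kappa$. The supremum is attained with $t<t_2$, and Lemma 4 applies with
$$
\phi=e^{\mu(t_2-t)}\Big(\ell_1\varrho+M+\kappa\langle x\rangle+\frac\kappa{t-t_1}\Big).
$$
At the maximum point, put $\ell=\ell_1e^{\mu(t_2-t)}$ and $\Delta=w_1-w_2=\phi$. Since $\Delta>0$, both $\Gamma(w_1)$ and $\Gamma(w_2)$ lie in $[-\eta,0]$. Also
$$
\ell_1\varepsilon\le\ell\varrho\le\Delta\le1,\qquad\phi_t\le-\mu\Delta,\qquad|p'|\le\ell,\qquad p=p'+O(\kappa).
$$

In case (a), subtract from the constraint $p\cdot G_i+\tilde K_i\ge0$ for $w_1$ and use (3.5):

$$
0\le L\ell\varrho+C\varrho-(L+1)\Delta+O(\kappa)\le-\tfrac12\ell\varrho+O(\kappa).\tag{3.7}
$$

This is impossible for small $\kappa$.

In case (b), the bound $D^2_x\varrho\le I/\varrho$ shows that the trace and drift terms total at most $(L^2+L)\Delta+O(\kappa)$. Put $q=\sigma^\top p'$ and $q'=\sigma'^\top p'$. Then $|q-q'|\le L\Delta\le L$. Changing $y$, $x$ and $z$ in turn and using (3.6),
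$$
\tilde f(t,x,w_1,q,v)-\tilde f(t,x',w_2,q',v)\le(C-2|q|^2)\Delta+C(1+|q|^2)\varrho+C(1+2|q|+L)L\Delta.
$$
Since $C\varrho\le\Delta$, Young's inequality bounds the right side by a constant times $\Delta$. Thus

$$
0\le(C'-\mu)\Delta+O(\kappa),\tag{3.8}
$$

where $C'$ depends only on $C$ and $L$. For $\mu=C'+1$, this is again impossible.

Letting $\kappa\to0$ and then $\varepsilon\to0$ gives $w_1(t,x)-w_2(t,x')\le\ell_1e^{\mu(t_2-t_1)}|x-x'|$. The claim follows because $0<\Gamma'\le1$ and $\psi$ is Lipschitz. $\square$

The constants in Lemma 8 depend on $\psi$, so repeated use of the lemma might stop at some time $t^*$. The following lemma excludes this.

**Lemma 9.** Let $t^*\in(T_0,T)$. If $g\le0$ on $(t^*,T]$, then $g(t^*)\le0$.

*Proof.* Suppose that $a=g(t^*)>0$.

**Step 1: a convex perturbation of $u_1$.** Take a smooth $\chi$ with $\chi(s)=s^2$ on $[-1,1]$, $0\le\chi\le4$ and $|\chi'|\le4$. Choose $\eta_0>0$ with $32A\eta_0\le\min\{\frac12,\frac a4\}$, and put
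$$
J(s)=s+8A\eta_0^2\,\chi(s/\eta_0).
$$
Then $|J'-1|\le\min\{\frac12,\frac a4\}$ and $0\le J(s)-s\le\frac a4$. For $s\le0$ we have $J(s)\le s/2$. On $(-\eta_0,0]$ we have $J'\le1$ and $J''=16A$.

Let $\varepsilon_r=g_{2r}(t^*)-a+3r$, which tends to $0$ with $r$. Fix $r\le\min\{1,a/8\}$ such that

$$
\varepsilon_r<\eta_0/2,\qquad2L\varepsilon_r+Ar\le a/2.\tag{3.9}
$$

Take $\psi,\delta$ from Lemma 7, and reduce $\delta$ so that $[t^*-\delta,t^*+\delta]\subset(T_0,T)$. On this time interval, put $s=u_1-\psi\le0$ and $w_1=\psi+J(s)$.

The following computations are made on test functions, at points where $s>-\eta_0$. There $Dw_1=J'Du_1+(1-J')D\psi$ is a convex combination. By (3.2) and (3.3),

$$
Dw_1\cdot G_i+K_i(t,x,u_1)\ge-(1-J')\ge-a/4.\tag{3.10}
$$

With $e=\sigma^\top(Du_1-D\psi)$, we also have, for every $v$,

$$
\begin{aligned}
\partial_tw_1+\mathcal L^vw_1&=J'(\partial_tu_1+\mathcal L^vu_1)+(1-J')\mathcal L^v\psi+8A|e|^2\\
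&\ge6A|e|^2-C\ \ge\ 3A|\sigma^\top Dw_1|^2-C_\psi.
\end{aligned}\tag{3.11}
$$

Here we used $|f|\le A(1+|z|^2)$, and that $|\sigma^\top Du_1|^2$ and $|\sigma^\top Dw_1|^2$ are at most $2|e|^2+2|\sigma^\top D\psi|^2$.

**Step 2: locating a maximum.** Fix
$$
\mu>\max\{2/\delta,\ C_\psi+L^2+2L+A+8AL^2\},\qquad t_2=t^*+r/\mu.
$$
For $t,t'\in[t^*-\delta,t_2]$, maximize
$$
\Psi=w_1(t,x)-u_2(t',x')-\frac{|x-x'|^2}{2\alpha}-\frac{(t-t')^2}{2\beta}+\mu(t-t^*)-\kappa\langle x\rangle.
$$
The parameters $\alpha,\beta,\kappa$ are chosen small in this order. Since $w_1\ge u_1$, we have $\max\Psi\ge a-r$ for small $\kappa$. At a maximum point, $|x-x'|=O(\sqrt\alpha)$ and $|t-t'|=O(\sqrt\beta)$. In particular, $|x-x'|\le r$.

From $w_1\le\psi+s/2$, (3.4) and $\mu(t-t^*)\le r$, we obtain

$$
\frac{|s|}2+\frac{|x-x'|^2}{2\alpha}+\mu(t^*-t)^+\le\varepsilon_r.\tag{3.12}
$$

Hence $s>-\eta_0$, so (3.10) and (3.11) apply. Also $t\ge t^*-\delta/2$, and so $t'>t^*-\delta$. Furthermore,

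$$
u_1(t,x)-u_2(t',x')\ge a-2r-a/4\ge a/2.\tag{3.13}
$$

Since $g(t_2)\le0$, (3.13) excludes $t=t_2$ and $t'=t_2$ for small $\alpha,\beta$. The maximum is therefore interior.

**Step 3: contradiction.** Apply Lemma 4 with $w_2=u_2$ and $f^1=C_\psi-3A|z|^2$. Write $o(1)$ for terms that vanish as $\beta,\kappa\to0$ with $\alpha$ fixed.

In case (a), (3.2), (3.10), (3.12) and (3.13) give
$$
-a/4\le2L\varepsilon_r+Ar-(L+2)a/2+o(1),
$$
contrary to (3.9).

In case (b), put $q=\sigma^\top p$ and $q'=\sigma'^\top p'$. By (3.12), $|q-q'|\le2L+o(1)$, and
$$
\mu\le L^2+2L+C_\psi-3A|q|^2+A(1+|q'|^2)+o(1).
$$
Since $|q'|^2\le2|q|^2+8L^2+o(1)$, this contradicts the choice of $\mu$. $\square$

**Theorem 10 (Comparison).** Assume (A1)–(A3). Let $u_1$ be a subsolution and $u_2$ a supersolution on $Q$. Then $u_2(T,\cdot)\ge\hat\Phi$, and for every $t_1\in(T_0,T)$ there is $\ell$ such that

$$
u_1(t,x)-u_2(t,x')\le\ell|x-x'|\qquad\text{for }t\in[t_1,T),\ x,x'\in\mathbb R^n.\tag{3.14}
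$$

*Proof.* Pass to normal form and modify $u_1(T,\cdot)$ as above. Lemmas 5 and 6 give $u_1(T,\cdot)\le\hat\Phi\le u_2(T,\cdot)$ and $g(T)\le0$.

Let $I$ be the set of $t_1\in(T_0,T]$ such that the inequality in (3.14) holds on $[t_1,T]$ for some $\ell$. Then $T\in I$. Suppose that $t^*=\inf I>T_0$.

Let $t\in(t^*,T)$, and take a constant $\ell\ge A$ that is valid on $[t,T]$. For small $r$, the function $h=u_1(t+r,\cdot)^\ell$ is feasible at $t+r$ and lies between $u_1(t+r,\cdot)$ and $u_2(t+r,\cdot)$. Lemma 6 gives $g_r(t)\le\ell r+2C\varpi(2r)$, so $g(t)\le0$. Hence $g(t^*)\le0$, by Lemma 9 if $t^*<T$ and directly if $t^*=T$.

Choose $r<t^*-T_0$ with $g_{2r}(t^*)+r\le\eta$. Lemma 7 then provides the hypotheses of Lemma 8 on $[t^*-\delta,\min\{t^*+\delta,T\}]$. Thus $t^*-\delta/2\in I$, a contradiction. $\square$

### 3.3. The value function

We return to the original variables and take $T_0=-1$. Lemma A.1 provides uniformly bounded continuous functions $u^N$, nonincreasing in $N$, which are viscosity solutions of

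$$
\partial_tu^N+H_N+N\min\{0,\mathcal C\}=0,\qquad u^N(T,\cdot)=\Phi.\tag{3.15}
$$

For $(y,p)$ in any bounded set, $H_N=H$ when $N$ is large.

**Lemma 11.** The function $u$ defined by $u=\lim_Nu^N$ for $t<T$ and $u(T,\cdot)=\hat\Phi$ is a solution of (2.3). On $[0,T]\times\mathbb R^n$ it satisfies

$$
|u(t,x)-u(t',x')|\le C\big(|x-x'|+|t-t'|^{1/2}+\omega(|t-t'|)\big).\tag{3.16}
$$

*Proof.* Let $u_1=\inf_Nu^N$ and $u_2$ be the upper and lower half-relaxed limits of Barles and Perthame [6, Section 6].

At approximating maximum points we have $\varphi_t+H+N\min\{0,\mathcal C\}\ge0$. In the limit this gives $\varphi_t+H\ge0$ and $\mathcal C\ge0$. Since $u_1(T,\cdot)=\Phi$, the function $u_1$ is a subsolution.

At approximating minimum points with $t_N<T$, the reverse inequality gives $\min\{\varphi_t+H,\mathcal C\}\le0$. If instead $t_N=T$ infinitely often, then $u_2(T,x)=\Phi(x)\ge\hat\Phi(x)$ at the limit point. Thus $u_2$ is a supersolution.

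As $u_2\le u_1$, Theorem 10 shows that the two agree for $t<T$ and are Lipschitz in $x$. Apply Lemma 6 in normal form with $h=u(t_0,\cdot)$, including the case $t_0=T$. This gives continuity at $T$ and the time estimate. $\square$

**Lemma 12 (Verification).** If an admissible system on $[t,\tau]$ satisfies $Y_\tau\ge u(\tau,X_\tau)$, then a.s. $Y_s\ge u(s,X_s)$ for all $s\in[t,\tau]$.

*Proof.* Let $P_r=(\theta_r,\bar X_r,\bar Y_r)$, $0\le r\le\rho$, be the continuous path of Lemma A.2. Let $S$ be the set of points all of whose neighbourhoods it visits with positive probability. The set $S$ is closed, is bounded below in $y$, and a.s. contains the whole path. Hence
$$
\underline u(s,x)=\min\big\{u(s,x),\ \inf\{y:(s,x,y)\in S\}\big\}
$$
is bounded and lsc on $Q$. By Theorem 10, it suffices to show that $\underline u$ is a supersolution.

Let $\underline u-\varphi$ have a strict local minimum equal to $0$ at $(s_0,x_0)$, and put $y_0=\underline u(s_0,x_0)$. If $y_0=u(s_0,x_0)$, then $\varphi$ also touches $u$ from below, and we are done.

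Otherwise $P^*=(s_0,x_0,y_0)\in S$. Suppose that both terms of (2.3) are positive there. Choose $c_0>0$ and a small closed ball $B$ about $P^*$ on which, for all $v$ and $i$,
$$
y<u(s,x),\qquad\varphi_t+\mathcal L^v\varphi+f(s,x,y,\sigma^\top D\varphi,v)\ge c_0,\qquad\mathcal C_i(s,x,y,D\varphi)\ge0.
$$
The function $y-\varphi(s,x)$ is nonnegative on $S\cap B$ and vanishes there only at $P^*$. So it is at least some $c_1>0$ on $S\cap\partial B$.

Put $R=\bar Y-\varphi(\theta,\bar X)$ and $\hat Z=Z_\theta-\sigma^\top D\varphi$. While the path is in $B$, Itô's formula and (A2) give
$$
dR\le\big(-c_0+C|\hat Z|+C|\hat Z|^2\big)d\theta+\hat Z\cdot dW_\theta\le C'|\hat Z|^2d\theta+\hat Z\cdot dW_\theta.
$$
Let $B'$ be a smaller concentric closed ball. From the first visit to $B'$ until the next visit to $\partial B$, the process $1-e^{-2C'R}$ is therefore a bounded supermartingale.

The path visits $B'$ with positive probability. It must then reach $\partial B$, because its endpoint satisfies $y\ge u$. Optional stopping gives
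$$
1-e^{-2C'c_1}\le\sup_{B'}\big(1-e^{-2C'(y-\varphi(s,x))}\big).
$$
This is false when $B'$ is small enough. $\square$

We can now prove the main result.

**Theorem 13.** Assume (A1)–(A3).

(i) The H-J-B inequality (2.3) has exactly one bounded continuous viscosity solution $u$ on $[0,T]\times\mathbb R^n$. It satisfies (3.16).

(ii) For $t<T$, the value $V(t,x)$ is deterministic and equals $u(t,x)$. It is unchanged if only controls of bounded rate are allowed.

(iii) For $t<T$ and every stopping time $\tau$ with values in $[t,T]$,
$$
u(t,x)=\operatorname*{ess\,inf}\{Y_t:\ \text{admissible systems on }[t,\tau]\text{ from }x\text{ with }Y_\tau=u(\tau,X_\tau)\}.
$$

*Proof.* Part (i) follows from Lemma 11 and from Theorem 10 with $T_0=0$. Since $\Phi\ge\hat\Phi$, Lemma 12 shows that the infima in (ii) and (iii) are at least $u(t,x)$.

Take a control of rate at most $N$, with the process $Y^N$ of Lemma A.1. That lemma gives a bounded solution $Y\le Y^N$ with $Y_T=\Phi(X_T)$. Hence the infimum in (2.2) over these controls is at most $u^N(t,x)$. Letting $N\to\infty$ proves (ii).

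By Lemma 12, $u(\tau,X_\tau)\le Y_\tau\le Y^N_\tau$. Lemma A.1 now gives a bounded solution $Y'\le Y^N$ on $[t,\tau]$ with $Y'_\tau=u(\tau,X_\tau)$. So the infimum in (iii) is also at most $u^N(t,x)$ for every $N$. $\square$

The constant in (3.16) comes from a continuation argument, and we give no explicit bound for it.

### 3.4. Controls of bounded rate

Let $V^N$ be the infimum in (2.2) over controls of rate at most $N$.

**Theorem 14.** Assume (A1)–(A3) and $\hat\Phi=\Phi$. Suppose that $b,\sigma,G,K$ and $f/(1+|y|+|z|^2)$ are $\frac12$-Hölder in $t$, uniformly in the other variables. Then
$$
0\le V^N-V\le CN^{-1/2}\qquad\text{on }[0,T]\times\mathbb R^n,\quad N\ge1.
$$

*Proof.* Since $V=u\le V^N\le u^N$, it suffices to bound $u^N-u$ for large $N$. We may take $\omega(\delta)=C\sqrt\delta$. Enlarge $L$ so that $b,\sigma,G_i$ are $L$-Lipschitz for the distance $(|x-x'|^2+|t-t'|)^{1/2}$, and pass to normal form.

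All test gradients below are bounded independently of $N$, so we may replace $H_N$ by $H$. A test function touching $u^N$ from above then satisfies

$$
\varphi_t+H\ge0,\qquad\mathcal C\ge-(\varphi_t+H)/N.\tag{3.17}
$$

Both inequalities are preserved by the changes of unknown (3.1).

Suppose that $u^N(t_2,\cdot)\le u(t_2,\cdot)+C_0N^{-1/2}$, which holds for $t_2=T$. We extend this bound, with a new constant, to $[t_1,t_2]$, where $t_1=t_2-\delta$ and $\delta$ is independent of $t_2$ and $N$. Finitely many such steps prove the theorem.

The proof of Lemma 6(i) uses only the first inequality in (3.17). Therefore

$$
u^N(t,x)\le u(t_2,x)+C_0N^{-1/2}+C\sqrt{t_2-t}.\tag{3.18}
$$

Put $\psi=u(t_2,\cdot)_r+\eta/2$. By (3.16), (3.18) and Lemma 5(ii), we can fix $r$ and $\delta$ such that, for large $N$,
$$
u^N\le\psi,\qquad u\ge\psi-\eta,\qquad\mathcal C(t,x,\psi,D\psi)\ge-1\qquad\text{on }[t_1,t_2]\times\mathbb R^n.
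$$

Define $w_1,w_2$ from $u^N,u$ as in Lemma 8. Repeat Step 2 of its proof for $w_1(t,x)-w_2(t',x')$, with the additional penalty $\kappa/(t'-t_1)$ and with
$$
\varrho=\Big(|x-x'|^2+\sqrt{(t-t')^2+\varepsilon^4}\Big)^{1/2},\qquad\varepsilon=BN^{-1/2},\quad B\ge1.
$$
By (3.16) and (3.18), we can choose $\ell_1$, independently of $B$ and $N$, so that a positive maximum has $t,t'<t_2$.

We have $\varrho\ge(|x-x'|^2+|t-t'|)^{1/2}$, $\;\varrho_t+\varrho_{t'}=0$ and $D_x^2\varrho\le I/\varrho$. The differences of the coefficients at $(t,x)$ and $(t',x')$ therefore obey the same bounds in terms of $\varrho$ as before. Case (b) again gives (3.8) and is excluded.

In case (a), test (3.17) with $\phi(\cdot,\cdot,t',x')$. Since $|\varrho_t|\le1/\varepsilon$ and $D^2_x\varrho\le I/\varepsilon$, for small $\kappa$ we get
$$
p\cdot G_i+\tilde K_i\ge-\frac CN\Big(\frac\ell\varepsilon+\ell^2\Big).
$$
Take $B^2\ge8C$, and then $N$ so large that $\ell\varepsilon\le1$. The right side is then at least $-\ell\varrho/4$. So (3.7) becomes $0\le-\ell\varrho/4+O(\kappa)$, which is impossible.

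Letting $\kappa\to0$ and taking $(t',x')=(t,x)$ gives $w_1-w_2\le\ell_1e^{\mu\delta}BN^{-1/2}$. This yields the required bound on $(t_1,t_2]$, and at $t_1$ by continuity. $\square$

## 4. Examples

In the first two examples, $n=m=1$, $b=\sigma=f=0$ and $G=1$.

**Example 15 (The terminal condition).** Let $K=1$. For $t<T$,
$$
V(t,x)=\inf_{h\ge0}\{\Phi(x+h)+h\}.
$$
If $\Phi(x)=-2\min\{x^+,1\}$, then $V(t,0)=-1$ while $\Phi(0)=0$. These data satisfy all the assumptions of [20], so the terminal value $\Phi$ used there must in general be replaced by $\hat\Phi$. If $\Phi(x)=-2x$, then $V=-\infty$ for $t<T$. Thus boundedness of $\Phi$ cannot simply be relaxed to linear growth.

**Example 16 (Limits of uniqueness).** Let $\Phi=0$, so that $u=0$ is a solution. For $K=1$, the function
$$
\min\{0,\ (T-t)^{-1}-x\},
$$
extended by $0$ at $T$, is a second continuous viscosity solution, of linear growth. For $K(x)=(1+x^2)^{-1}$, the function
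$$
\min\{0,\ \tfrac\pi2-\arctan x-(T-t)\}
$$
is a second bounded solution.

Indeed, each function is nondecreasing in $t$ and satisfies $u_x+K\ge0$, so the subsolution inequalities hold. Each is also the minimum of $0$ and a smooth solution of $u_x+K=0$, so the supersolution inequality holds. Hence the uniqueness class cannot be enlarged to linear growth, and $K\ge k_0$ cannot be weakened to $K>0$.

**Example 17 (The order $N^{-1/2}$ is optimal).** Let $n=2$, $m=d=1$, $T=2$, and
$$
b=0,\quad G=(1,0)^\top,\quad K=1,\quad\sigma=(0,a(x_1))^\top,\quad f=-\min\{x_1^+,1\},\quad\Phi=|\sin x_2|.
$$
Here $a$ is Lipschitz with values in $[0,1]$, vanishes outside $(0,1)$, and equals $1$ on $[\frac14,\frac34]$. The assumptions of Theorem 14 hold.

Start from the origin at time $0$. Every admissible system with $Y_T=\Phi(X_T)$ satisfies
$$
Y_0+1\ge\mathbb E\big[\,|1-\xi_T|+|\sin X^2_T|\,\big].
$$
An initial jump of size one gives $Y_0=-1$, so $V(0,0)=-1$.

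Now let $\xi$ have rate at most $N$, and put $E=\{\xi_T\ge\frac34\}$. If $\mathbb P(E)<\frac12$, then $Y_0+1\ge\frac18$.

Suppose that $\mathbb P(E)\ge\frac12$. On $E$, the quadratic variation of $X^2$ reaches $1/(2N)$. Write $X^2$ as a time change of a Brownian motion $\tilde W$. By the Itô–Tanaka formula, $e^{s/2}|\sin X^2_s|$ is a submartingale. Stopping it when the quadratic variation reaches $1/(2N)$ gives
$$
\mathbb E|\sin X_T^2|\ge e^{-1}\,\mathbb E\big[\mathbf 1_E|\sin\tilde W_{1/(2N)}|\big]\ge cN^{-1/2}.
$$
The last step holds because $\mathbb P(|\sin\tilde W_{1/(2N)}|\le c'N^{-1/2})\le\frac14$ for a small $c'$ independent of $N$. Therefore $V^N(0,0)-V(0,0)\ge cN^{-1/2}$ for some $c>0$.

## Appendix A. Forward-Backward Systems with Singular Controls

We use two published results.

**(P)** (Peng [17]; Buckdahn and Li [5].) Consider a recursive control problem with a compact control set, no singular term, and continuous coefficients that are uniformly Lipschitz in $(x,y,z)$. Its essential infimum is deterministic and continuous, and it is the unique viscosity solution of at most linear growth of the H-J-B equation.

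**(K)** (Kobylanski [12, Theorem 2.3].) A scalar BSDE with bounded terminal value has a bounded solution if its generator is continuous in $(y,z)$ and bounded in absolute value by $C(1+|y|+|z|^2)$.

By (A2), $|f|\le2L(1+|y|+|z|^2)$. Put
$$
\nu=4L+2,\qquad f_N=\max\{f,\ \tfrac\nu2|z|^2-N\},
$$
and let $H_N$ be the Hamiltonian of $f_N$. Then $f_N\downarrow f$, and on bounded sets of $(y,z)$ we have $f_N=f$ for large $N$.

**Lemma A.1.** For each control of rate at most $N$, the BSDE in (1.1), with $f_N$ in place of $f$ and terminal value $\Phi(X_T)$, has a bounded solution $Y^N$. Moreover:

(i) The functions $u^N(t,x)=\operatorname{ess\,inf}Y_t^N$ are deterministic. They extend to continuous viscosity solutions of (3.15) on $[-1,T]\times\mathbb R^n$, which are uniformly bounded and nonincreasing in $N$.

(ii) Let $\tau$ be a stopping time in $[t,T]$, and let $\zeta\le Y^N_\tau$ be bounded and $\mathscr F_\tau$-measurable. For the same control, the BSDE in (1.1) on $[t,\tau]$ with terminal value $\zeta$ has a bounded solution $Y\le Y^N$.

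*Proof.* Write $d\xi=\alpha\,ds$. The substitution $\tilde y=e^{\nu y}$, $\tilde z=\nu\tilde yz$ turns the generator $f_N+K\alpha$ into
$$
F_N=\nu\tilde y\,\big(\max\{f-\tfrac\nu2|z|^2,\ -N\}+K\alpha\big).
$$
We have $f-\frac\nu2|z|^2\le2L(1+|y|)-|z|^2$, so for bounded $y$ the maximum equals $-N$ when $|z|$ is large. Hence $F_N$ is uniformly Lipschitz in $(x,\tilde y,\tilde z)$ when $\tilde y$ ranges over a compact subinterval of $(0,\infty)$.

Freeze $F_N$ in $\tilde y$ outside a large such interval, and solve the resulting Lipschitz BSDE. Put $R_N(s)=(1+\|\Phi\|_\infty)e^{(N+1)L(T-s)}-1$. Since $|f_N(s,x,y,0,v)|\le L(1+|y|)$ and $0\le K\alpha\le NL(1+|y|)$, comparison with deterministic functions gives
$$
-R_0\le Y^N\le R_N,\qquad\text{and}\qquad Y^N\le R_0\ \text{ if }\alpha=0.
$$
So the freezing has no effect, and $|u^N|\le R_0$.

Apply (P) with the control $(v,\alpha)$, on $[0,T]$ and on $[-1,T]$, and transform back. The two value functions agree on $[0,T]$ by uniqueness, and they solve (3.15). Monotonicity in $N$ follows from BSDE comparison and the inclusion of the control sets. This proves (i).

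For (ii), apply (K) to the generator $(f+K\alpha)\mathbf 1_{s\le\tau}$ to obtain a bounded solution $Y$. The process $D=e^{\nu Y^N}-e^{\nu Y}$ is bounded, and $D_\tau\ge0$. Since $f\le f_N$ and $F_N$ is Lipschitz, the drift of $D$ is at most $C(|D|+|\hat Z|)$, where $\hat Z$ is its martingale integrand. Linearization and Girsanov's theorem give $D\ge0$. $\square$

The last lemma uses the time change of Kurtz, Pardoux and Protter [13].

**Lemma A.2.** Take an admissible system on $[t,\tau]$, and complete the graph of $(s,X_s,Y_s)$ by the arcs (2.1). This graph has a continuous parametrization $(\theta_r,\bar X_r,\bar Y_r)$, $0\le r\le\rho$, adapted to $(\mathscr F_{\theta_r})$, where $\rho$ is a finite stopping time. The process $\bar Y$ is bounded below. The pair $(\bar X,\bar Y)$ satisfies (1.1) with $ds,dW,d\xi$ replaced by $d\theta,dW_\theta,d\bar\xi$, where $\bar\xi$ is continuous and nondecreasing.

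*Proof.* Put $\Lambda_s=s-t+\sum_i\xi^i_s$ and $\rho=\Lambda_\tau$, and let
$$
\theta_r=\inf\{s\in[t,\tau):\Lambda_{s+}>r\}\wedge\tau.
$$
Each $\theta_r$ is a stopping time, and $r\mapsto\theta_r$ is continuous because $\Lambda$ is strictly increasing. Also $\{\rho\le r\}=\{\theta_r=\tau\}\in\mathscr F_{\theta_r}$. The process $W_\theta$ is a continuous martingale with quadratic variation $I\,d\theta$.

At $r=\Lambda_s$, let $(\bar X,\bar Y,\bar\xi)$ equal $(X_s,Y_s,\xi_s)$. On $[\Lambda_s,\Lambda_{s+}]$, interpolate $\bar\xi$ linearly and run through (2.1) with the same linear parameter. These processes are continuous, and they are adapted because the filtration is right-continuous. The equations follow by changing variables in the integrals, since each inserted arc contributes exactly the prescribed jump. Finally, $y$ decreases along (2.1), so the lower bound for $Y$ also holds for $\bar Y$. $\square$
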